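# Consistent Label Compression for Multi-label Learning: A Random Projection and $\ell_1$-Regularization Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Label compression replaces $d$ labels by $m\ll d$ learned outputs and decodes them at prediction time. Existing schemes for $k$-sparse label vectors use as few as $O(k\log d)$ outputs, but they are not Bayes consistent, because sparse labels can have a dense conditional mean. We show that consistency is attainable with $O(k\log(d/k))$ outputs. Our convex surrogate minimizes an $\ell_1$-regularized loss over all vectors that share a given random projection. Its excess risk bounds the excess Hamming risk linearly, with an absolute constant, no additive term and no margin condition. More generally, every convex $G$-Lipschitz loss with penalty $\gamma\|\cdot\|_1$ can be compressed to $O((G/\varepsilon\gamma)^2\log d)$ outputs. For all distributions at once, this preserves the Bayes risk exactly and the excess risk up to a factor $1-\varepsilon$. We also prove that, for fixed $\varepsilon$, these dimensions are optimal among convex surrogates with comparable guarantees, and that regression onto fixed codewords needs $d$ outputs to be consistent.

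## 1 Introduction

In multi-label learning, an input $x$ comes with a label vector $y\in\{0,1\}^d$. Often $d$ is huge, while each example has at most $k\ll d$ active labels. Let $p(x)=\mathbb E[y\mid x]$. Under the Hamming loss, the Bayes classifier reports the labels with $p_j(x)>1/2$. Learning one function per label is consistent, but requires $d$ functions.

Hsu et al. (2009) proposed to regress on a random projection of $y$ with $O(k\log d)$ coordinates and to decode by sparse recovery. Their estimate $\widehat p$ satisfies

$$
\mathbb E\|\widehat p(x)-p(x)\|_2^2\le C_1\cdot(\text{excess regression risk})+C_2\,\mathbb E\,\mathrm{sperr}(k,p(x)), \tag{1}
$$

where $\mathrm{sperr}$ measures the distance from $p(x)$ to the $k$-sparse vectors. As they point out, a sparse $y$ need not have a sparse mean. The last term of (1) then remains however well the regression is solved. Moreover, the many small probabilities interfere with the few large ones, so even the decisions about likely labels can be wrong in the limit. To our knowledge, the following question has remained open: *can a convex loss with $O(k\log d)$ outputs be consistent for every distribution of $k$-sparse labels?*

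We answer it affirmatively. Our starting point is an idea of L. Zhang et al. (2015), developed for convex-concave optimization: an $\ell_1$ penalty can absorb the distortion of a random projection. We apply it to the output of a predictor, where it takes the following form.

> A random projection distorts a prediction only through its tail of small coordinates, and an $\ell_1$ penalty charges that same tail to the excess risk. The distortion is therefore a fraction of the excess risk, and it vanishes at the optimum.

The penalty causes no bias in classification, because its weight is exactly the decision threshold. Our results are as follows.

- **General losses.** Every $\ell_1$-regularized convex Lipschitz loss can be compressed with a multiplicative error in the excess risk and no additive error (Theorem 1).
- **Multi-label learning.** Suppose only that $\mathbb E[\|y\|_1\mid x]\le k$. Then $O((k/\gamma)\log(2+d\gamma/k))$ outputs suffice to classify consistently at threshold $\gamma$, or to estimate consistently all probabilities above $\gamma$ (Theorem 3). This assumption covers both sparse labels and sparse means.
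- **Lower bounds.** Regression onto fixed codewords needs $d$ outputs (Theorem 4). Among convex surrogates with comparable guarantees, our dimension is optimal for the Hamming loss, and optimal up to $O(\log(1/\gamma))$ for a general threshold (Theorem 5).

## 2 Related Work

After Hsu et al. (2009), label compression was carried out with Bloom filters (Cissé et al., 2013), group testing (Ubaru and Mazumdar, 2017) and count-min sketches (Medini et al., 2019). These methods assign a fixed codeword to each label vector and learn its coordinates, so Theorem 4 applies to them. For multiclass label embedding, J. Zhang and Scott (2025) prove an excess risk bound with an irreducible term, which disappears under a Massart noise condition. Probabilistic label trees are consistent (Wydmuch et al., 2018), but they train at least one predictor per label.

The least number of outputs of a consistent convex surrogate is the convex calibration dimension of Ramaswamy and Agarwal (2016). Their general upper bound is the affine dimension of the loss matrix, which is of order $d$ in our problem. The closest positive result is that of Ramaswamy et al. (2015). With exactly one active label, the Hamming loss reduces to classification with a reject option of cost $1/2$, for which they give a surrogate with $\lceil\log_2d\rceil$ outputs. For $k\ge2$ we know of no earlier consistent convex surrogate with $o(d)$ outputs. Finocchiaro et al. (2024) study polyhedral surrogates that embed a discrete loss, and the surrogate in Corollary 1 is of this kind. M. Zhang (2026a, 2026b) proves dimension lower bounds for the $F_1$ and Jaccard losses, and gives low-dimensional Jaccard surrogates that allow an additive error.

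L. Zhang et al. (2015) project the bilinear term of a convex-concave problem and add $\ell_1$ penalties that dominate the resulting perturbation. They recover sparse primal or dual solutions with an error of order $m^{-1/2}$. We borrow this use of the penalty, and their device of comparing with the solution of an auxiliary problem. In our setting the error is zero at a finite $m$, and one projection serves all distributions. We also use standard tools from sparse recovery: basis pursuit (Chen et al., 1998), almost Euclidean sections of the $\ell_1$ ball (Kashin, 1977; Garnaev and Gluskin, 1984), and the null space argument (Cohen et al., 2009).

## 3 Algorithm

Let $\mathcal Y$ be the label space. We start from a loss with $d$ outputs,

$$
\ell(w,y)=f(w,y)+\gamma\|w\|_1,\qquad w\in\mathbb R^d,\ \gamma>0. \tag{2}
$$

Draw a random matrix $R\in\mathbb R^{d\times m}$ of rank $m$. We train a predictor $h:\mathcal X\to\mathbb R^m$ with the surrogate

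$$
L(u,y)=\min_{w:\,R^\top w=u}\ell(w,y)=\max_{\lambda\in\mathbb R^m}\min_{w\in\mathbb R^d}\ f(w,y)+\gamma\|w\|_1+\lambda^\top(u-R^\top w). \tag{3}
$$

When $f(\cdot,y)$ is convex and nonnegative, $L(\cdot,y)$ is finite and convex, and an optimal $\lambda$ is a subgradient. At prediction time we decode $u=h(x)$ by basis pursuit,

$$
\operatorname{dec}(u)\in\operatorname*{argmin}\{\|w\|_1:R^\top w=u\}, \tag{4}
$$

breaking ties by least Euclidean norm.

Two choices of $f$ are of particular interest. For classification, we put a hinge loss on the active labels only:

$$
f_{\rm hinge}(w,y)=\sum_{j=1}^d y_j(1-w_j)_+ . \tag{5}
$$

Then (3) is a linear program. We predict $\operatorname{round}(\operatorname{dec}(u))$, where $\operatorname{round}(w)_j=\mathbf 1[w_j\ge1/2]$.

For regression, let $Q\supseteq\mathcal Y$ be either a Euclidean ball centered at the origin or the cube $[0,1]^d$, and let $\Pi$ be the projection onto $Q$. We use the projection-based squared loss of Blondel (2019),

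$$
f_{\rm sq}(w,y)=\tfrac12\|w-y\|_2^2-\tfrac12\|w-\Pi(w)\|_2^2, \tag{6}
$$

and predict $\Pi(\operatorname{dec}(u))$.

The difficulty in analyzing (3) is that each label $y$ chooses its own preimage $w$. The expected surrogate could therefore be smaller than the risk of any single $w$, and its minimizer could be spurious. We will show that the penalty rules this out.

## 4 Main Results

For a distribution $P$ on $\mathcal Y$, define the regret

$$
\operatorname{reg}_\ell(w;P)=\mathbb E_{y\sim P}\,\ell(w,y)-\inf_{w'}\mathbb E_{y\sim P}\,\ell(w',y),
$$

and likewise for every other loss. Let $P_x$ be the conditional law of $y$ given $x$. For a predictor $h$, the quantity $\operatorname{Reg}_\ell(h)=\mathbb E_x\operatorname{reg}_\ell(h(x);P_x)$ is its excess risk over the Bayes risk. All functions are assumed measurable, and the constants in $O(\cdot)$ are absolute.

### 4.1 Assumptions

**Assumptions about the loss.** In Section 4.2 we assume the following.

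- For every $y$, the function $f(\cdot,y)$ is convex and nonnegative, and $\sup_yf(0,y)<\infty$.
- For every $y$, the function $f(\cdot,y)$ is $G$-Lipschitz in the Euclidean norm, where $G\ge\gamma$.

The loss need not be smooth or separable, and $\mathcal Y$ may be infinite.

**Assumptions about $R$.** We need only one property, for a parameter $\eta\in(0,1]$.

**Property 1.** *The matrix $R$ has rank $m$, and $\|v\|_2\le\eta\|v\|_1$ whenever $R^\top v=0$.*

For $\delta\in(0,1)$, a standard Gaussian matrix has this property with probability at least $1-\delta$, for some

$$
m=O\big(\eta^{-2}\log(2+d\eta^2)+\log(1/\delta)\big). \tag{7}
$$

If this number exceeds $d$, we take $R=I$. The fact is classical, and Appendix A recalls its proof. Everything below is deterministic once $R$ is fixed, so we omit $\log(1/\delta)$ when quoting dimensions.

### 4.2 Theoretical Guarantees

#### 4.2.1 General Losses

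**Theorem 1.** *Let $\varepsilon\in(0,1)$, and let $R$ satisfy Property 1 with $\eta=\varepsilon\gamma/(8G)$. This is possible with*

$$
m=O\left(\frac{G^2}{\varepsilon^2\gamma^2}\log\Big(2+\frac{d\gamma^2}{G^2}\Big)\right).
$$

*Then for every distribution $P$ on $\mathcal Y$,*

$$
\min_{u\in\mathbb R^m}\mathbb E_PL(u,y)=\min_{w\in\mathbb R^d}\mathbb E_P\,\ell(w,y).
$$

*Moreover, for all $u\in\mathbb R^m$ and $w\in\mathbb R^d$,*

$$
(1-\varepsilon)\operatorname{reg}_\ell(\operatorname{dec}(u);P)\le\operatorname{reg}_L(u;P),\qquad \operatorname{reg}_L(R^\top w;P)\le\operatorname{reg}_\ell(w;P). \tag{8}
$$

Decoding thus increases regret by at most a factor $1/(1-\varepsilon)$, and encoding never increases it. Taking $w=\operatorname{dec}(u)$ shows that the surrogate regret and the regret of the decoded prediction agree up to this factor.

#### 4.2.2 Classification and Regression

Let $\mathcal Y_k=\{y\in\{0,1\}^d:\|y\|_1\le k\}$ for an integer $k\ge1$. For $\gamma\in(0,1)$ and a prediction $a\in\{0,1\}^d$, define the weighted Hamming loss

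$$
c_\gamma(a,y)=\sum_{j=1}^d\big[\gamma\,a_j(1-y_j)+(1-\gamma)(1-a_j)y_j\big].
$$

Its Bayes rule thresholds the label probabilities at $\gamma$. The usual Hamming loss is $2c_{1/2}$.

**Corollary 1.** *Let $\mathcal Y=\mathcal Y_k$ and $f=f_{\rm hinge}$, and choose $R$ as in Theorem 1 with $G=\sqrt k$. For every distribution of $(x,y)$ and every $h$,*

$$
\operatorname{Reg}_{c_\gamma}(\operatorname{round}\circ\operatorname{dec}\circ h)\le\frac{2}{1-\varepsilon}\operatorname{Reg}_L(h).
$$

*In particular, with $\gamma=\varepsilon=1/2$ and $m=O(k\log(2+d/k))$, the excess Hamming risk is at most $8\operatorname{Reg}_L(h)$.*

This answers the question in the introduction. For regression, write $\operatorname{soft}_\gamma(p)_j=\operatorname{sign}(p_j)(|p_j|-\gamma)_+$.

**Corollary 2.** *Let $\mathcal Y=Q$ be the Euclidean ball of radius $\rho\ge\gamma$, let $f=f_{\rm sq}$, and choose $R$ as in Theorem 1 with $G=2\rho$. For every distribution of $(x,y)$ and every $h$,*

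$$
\mathbb E_x\big\|\Pi(\operatorname{dec}(h(x)))-\operatorname{soft}_\gamma(p(x))\big\|_2^2\le\frac{2}{1-\varepsilon}\operatorname{Reg}_L(h).
$$

Unlike (1), this bound has no additive term, and neither $y$ nor $p(x)$ has to be sparse. Its target $\operatorname{soft}_\gamma(p(x))$ determines exactly every coordinate of $p(x)$ of magnitude above $\gamma$. The smaller coordinates are not recovered, but they no longer bias the larger ones.

#### 4.2.3 Learning from Samples

Let $\phi$ map inputs into the unit ball of a separable Hilbert space, and consider linear predictors $h(x)=U\phi(x)$. Orthogonalize and rescale the columns of $R$ so that $R^\top R=(d/m)I$. This does not affect Property 1.

**Theorem 2.** *Under the conditions of Theorem 1, let $\Lambda=G+\gamma\sqrt m$. Run stochastic subgradient descent on $U\mapsto L(U\phi(x),y)$ from $U=0$, with $n$ i.i.d. examples and step size $1/(\Lambda\sqrt n)$. The averaged predictor $\bar h$ satisfies*

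$$
(1-\varepsilon)\,\mathbb E\operatorname{Reg}_\ell(\operatorname{dec}\circ\bar h)\le\inf_W\left\{\operatorname{Reg}_\ell(W\phi)+\frac{\Lambda\,(1+\|R^\top W\|_F^2)}{2\sqrt n}\right\},
$$

*where $W$ ranges over bounded linear maps into $\mathbb R^d$.*

For orthogonalized Gaussian $R$ we have $\mathbb E RR^\top=I$, so $\|R^\top W\|_F^2$ has mean $\|W\|_F^2$. If the functions $W\phi$ are dense in $L^1$, the right side tends to zero as $n\to\infty$. The method is then Bayes consistent with $m$ held fixed.

### 4.3 Labels That Are Sparse Only on Average

Corollary 1 needs every label vector to be sparse, and its dimension grows like $\gamma^{-2}$. Both points can be improved by learning an auxiliary Bloom filter. Let $\gamma\in(0,1/2]$. Assign to each label $j$ a set $N(j)\subseteq[M]$ of $D$ buckets, and write $N(T)=\bigcup_{j\in T}N(j)$.

**Property 2.** *Every $T\subseteq[d]$ with $|T|\le17k/\gamma$ satisfies $|N(T)|\ge\frac34D|T|$.*

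This is the lossless expansion property. A random assignment achieves it with $M=O((k/\gamma)\log(2+d\gamma/k))$ and a suitable $D$ (Foucart and Rauhut, 2013, Section 13.2). If $d=O(k/\gamma)$, we can simply give each label its own bucket.

Let $b_i(y)=1$ if some active label of $y$ uses bucket $i$, and $b_i(y)=0$ otherwise. The auxiliary output $z\in\mathbb R^M$ is trained with

$$
\psi(z,y)=\frac1D\sum_{i=1}^M\Big[b_i(y)(1-z_i)_++\frac\gamma2|z_i|\Big].
$$

We treat $z_i$ as the capacity of bucket $i$. Each coordinate of $w$ must spread a load over its own buckets, and overflow is charged:

$$
\begin{aligned}
\Phi(w,z)=\min_{t,\pi}\quad&\frac1D\sum_{i=1}^M\Big(\sum_{j:\,i\in N(j)}\pi_{ij}-z_i\Big)_+\\
\text{s.t.}\quad&t_j\ge|w_j|,\quad 0\le\pi_{ij}\le t_j,\quad\sum_{i\in N(j)}\pi_{ij}\ge\tfrac34Dt_j .
\end{aligned} \tag{9}
$$

This linear program is always feasible, and its value is nonnegative and jointly convex in $(w,z)$. Hence the surrogate

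$$
L^+((u,z),y)=\frac{64}{\gamma}\psi(z,y)+\min_{w:\,R^\top w=u}\big[\ell(w,y)+16\,\Phi(w,z)\big] \tag{10}
$$

is finite, nonnegative and convex in $(u,z)$. The decoder is still (4), so $z$ is needed only during training.

**Theorem 3.** *Let $\mathcal Y=\{0,1\}^d$, and let $f$ be $f_{\rm hinge}$, or $f_{\rm sq}$ with $Q=[0,1]^d$. Assume Property 2, and Property 1 with $\eta=\frac1{16}\sqrt{\gamma/k}$. This is possible with*

$$
m+M=O\left(\frac k\gamma\log\Big(2+\frac{d\gamma}{k}\Big)\right).
$$

*For every $P$ with $\mathbb E_P\|y\|_1\le k$ and every $(u,z)$,*

$$
\operatorname{reg}_\ell(\operatorname{dec}(u);P)\le\operatorname{reg}_{L^+}((u,z);P).
$$

**Corollary 3.** *In the setting of Theorem 3, suppose $\mathbb E[\|y\|_1\mid x]\le k$ almost surely. For a predictor $h=(h_u,h_z)$, the hinge and squared versions satisfy, respectively,*

$$
\operatorname{Reg}_{c_\gamma}(\operatorname{round}\circ\operatorname{dec}\circ h_u)\le2\operatorname{Reg}_{L^+}(h),
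$$

$$
\mathbb E_x\big\|\Pi(\operatorname{dec}(h_u(x)))-\operatorname{soft}_\gamma(p(x))\big\|_2^2\le2\operatorname{Reg}_{L^+}(h).
$$

### 4.4 Lower Bounds

We first show that no choice of code or decoder makes regression onto codewords consistent.

**Theorem 4.** *Let $1\le m<d$. For any code $\kappa:\mathcal Y_k\to\mathbb R^m$ and any decoder $\mathcal D:\mathbb R^m\to\{0,1\}^d$, there is a distribution $P$ on $\mathcal Y_k$ under which $\mathcal D(\mathbb E_P\kappa(y))$ has positive Hamming regret. If $m\le d/2$, this regret can be made at least $1/(4\sqrt m)$.*

We next consider arbitrary convex surrogates. Multiplying a surrogate by a constant changes its regret bound, so we need a normalization. Say that a surrogate $L$ has *range at most $B$* if one can choose a risk minimizer $u_P$ for each $P$ so that $\operatorname{reg}_L(u_{P'};P)\le B$ for all $P,P'$.

**Theorem 5.** *Let $L$ be any real-valued convex surrogate on a convex subset of $\mathbb R^m$ with range at most $B$. Let $\mathcal D$ be any decoder, and let $K\ge2$.*

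*(a) Let $\mathcal Y=\mathcal Y_k$ and $\gamma\le1/2$. Suppose that $\operatorname{reg}_L(u;P)\le B/K$ always implies $\operatorname{reg}_{c_\gamma}(\mathcal D(u);P)\le k/8$. Then*

$$
m\ge\frac{k}{8\gamma}\cdot\frac{\log(d\gamma/(2k))}{\log K}.
$$

*(b) Let $\mathcal Y$ be the Euclidean ball of radius $\rho\ge2\gamma$. Suppose that $\operatorname{reg}_L(u;P)\le B/K$ always implies $\|\mathcal D(u)-\operatorname{soft}_\gamma(\mathbb E_Py)\|_2^2\le\rho^2/32$. Then*

$$
m\ge\frac{\rho^2}{16\gamma^2}\cdot\frac{\log(d\gamma^2/\rho^2)}{\log K}.
$$

Appendix E checks that our surrogates satisfy these hypotheses with the following values.

| Surrogate | Part | $B$ | $K$ |
|---|---|---|---|
| Corollary 1 with $\varepsilon=1/2$ | (a) | $2k$ | $64$ |
| Corollary 2 with $\varepsilon=1/2$ | (b) | $3\rho^2$ | $384$ |
| Corollary 3, hinge version | (a) | $129k/\gamma$ | $2064/\gamma$ |

Suppose $d$ is large enough that the logarithms in the numerators are at least one. Among surrogates with $K=O(1)$, our dimension is then optimal up to a constant factor, both for the Hamming loss and for Corollary 2. Among surrogates with $K$ polynomial in $1/\gamma$, the dimension of the hinge version in Corollary 3 is optimal up to a factor $O(\log(1/\gamma))$.

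## 5 Analysis

This section proves Theorems 1 and 3. The remaining proofs are in the appendix. For $S\subseteq[d]$, we write $\bar S=[d]\setminus S$, and $w_S$ is $w$ with its coordinates outside $S$ set to zero.

### 5.1 Proof of Theorem 1

Fix $P$ and let $F(w)=\mathbb E_P\,\ell(w,y)$. Since $F$ is continuous and $F(w)\ge\gamma\|w\|_1$, it has a minimizer $w_*$. The first lemma says that regret controls the tail of a prediction.

**Lemma 1.** *There is a set $S$ with $|S|\le4G^2/\gamma^2$ such that, for all $w$,*

$$
F(w)-F(w_*)\ge\frac\gamma2\|w_{\bar S}\|_1 .
$$

The second is the standard null space inequality.

**Lemma 2.** *Assume Property 1 and $\eta\sqrt{|S|}\le1/4$. If $R^\top w'=R^\top w$, then*

$$
\|w'-w\|_1\le2\big(\|w'\|_1-\|w\|_1\big)+4\|w_{\bar S}\|_1 .
$$

The third compares the preimage chosen by a label with the basis pursuit solution, which does not depend on the label.

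**Lemma 3.** *Assume Property 1, $\eta\sqrt{|S|}\le1/4$ and $2G\eta\le\gamma$. For all $u$ and $y$, the vector $\widehat w=\operatorname{dec}(u)$ satisfies*

$$
L(u,y)\ge\ell(\widehat w,y)-4G\eta\,\|\widehat w_{\bar S}\|_1 .
$$

Take $S$ from Lemma 1. With $\eta=\varepsilon\gamma/(8G)$, we have $\eta\sqrt{|S|}\le\varepsilon/4$ and $4G\eta=\varepsilon\gamma/2$, so Lemma 3 applies. Averaging it over $y$ and then using Lemma 1 gives

$$
\mathbb E_PL(u,y)\ge F(\widehat w)-\frac{\varepsilon\gamma}2\|\widehat w_{\bar S}\|_1\ge F(w_*)+(1-\varepsilon)\big(F(\widehat w)-F(w_*)\big). \tag{11}
$$

In the other direction, the definition of $L$ gives

$$
\mathbb E_PL(R^\top w,y)\le F(w)\qquad\text{for all }w. \tag{12}
$$

By (11), the surrogate risk is never below $F(w_*)$. By (12), it attains this value at $R^\top w_*$. Subtracting $F(w_*)$ from (11) and (12) proves (8). ∎

### 5.2 Proof of Lemma 1

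The function $\bar f=\mathbb E_Pf(\cdot,y)$ is convex and $G$-Lipschitz. By optimality of $w_*$, there is $g\in\partial\bar f(w_*)$ with $-g\in\gamma\,\partial\|w_*\|_1$. Therefore

$$
\|g\|_2\le G,\qquad\|g\|_\infty\le\gamma,\qquad\langle g,w_*\rangle=-\gamma\|w_*\|_1 .
$$

For every $w$, convexity gives

$$
F(w)-F(w_*)\ge\langle g,w-w_*\rangle+\gamma\|w\|_1-\gamma\|w_*\|_1=\langle g,w\rangle+\gamma\|w\|_1\ge\sum_j(\gamma-|g_j|)|w_j| .
$$

Let $S=\{j:|g_j|>\gamma/2\}$, so that $|S|\le4G^2/\gamma^2$. Every term of the last sum is nonnegative, and each term with $j\notin S$ is at least $\gamma|w_j|/2$. ∎

### 5.3 Proof of Lemma 2

Let $v=w'-w$. Property 1 gives $\|v_S\|_1\le\sqrt{|S|}\,\|v\|_2\le\|v\|_1/4$. Applying the triangle inequality on $S$ and on $\bar S$,

$$
\|w'\|_1\ge\|w_S\|_1-\|v_S\|_1+\|v_{\bar S}\|_1-\|w_{\bar S}\|_1\ge\|w\|_1-2\|w_{\bar S}\|_1+\tfrac12\|v\|_1 .
$$

Rearranging proves the claim. ∎

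### 5.4 Proof of Lemma 3

Let $w$ satisfy $R^\top w=u$, and put $\Delta=\|w\|_1-\|\widehat w\|_1$. By (4), $\Delta\ge0$. Property 1 and Lemma 2 give

$$
\|w-\widehat w\|_2\le\eta\|w-\widehat w\|_1\le2\eta\Delta+4\eta\|\widehat w_{\bar S}\|_1 .
$$

Hence

$$
\ell(w,y)-\ell(\widehat w,y)\ge\gamma\Delta-G\|w-\widehat w\|_2\ge(\gamma-2G\eta)\Delta-4G\eta\|\widehat w_{\bar S}\|_1 .
$$

The first term on the right is nonnegative, which is where the penalty absorbs the distortion. Minimizing over $w$ completes the proof. ∎

### 5.5 Proof of Theorem 3

Fix $P$ with mean $p$, where $\|p\|_1\le k$. We use the following facts about the two base losses, proved in Appendix B.

**Lemma 4.** *Both $f_{\rm hinge}$ and $f_{\rm sq}$ are convex and nonnegative. For any $P$ with mean $p$, the following hold.*

*(i) The function $f_{\rm hinge}(\cdot,y)$ is $\|y\|_2$-Lipschitz in $\ell_2$ and $1$-Lipschitz in $\ell_1$. The risk of $\ell$ is minimized at $w_*=(\mathbf 1[p_j>\gamma])_j$, and*

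$$
\operatorname{reg}_{c_\gamma}(\operatorname{round}(w);P)\le2\operatorname{reg}_\ell(w;P).
$$

*(ii) The function $f_{\rm sq}(\cdot,y)$ has gradient $\Pi(w)-y$. The risk of $\ell$ is minimized at $w_*=\operatorname{soft}_\gamma(p)$, and*

$$
\|\Pi(w)-w_*\|_2^2\le2\operatorname{reg}_\ell(w;P).
$$

In both cases of Theorem 3, therefore, $f(\cdot,y)$ is $1$-Lipschitz in $\ell_1$. Also, $F=\mathbb E_P\,\ell(\cdot,y)$ has a minimizer $w_*\in[0,1]^d$ supported on $T_*=\{j:p_j>\gamma\}$.

Let $q_i=\mathbb E_Pb_i(y)$ and $\Psi(z)=\mathbb E_P\psi(z,y)$. Each label uses $D$ buckets, so $\sum_iq_i\le kD$. The function $\Psi$ is separable and is minimized at $z_*=(\mathbf 1[q_i>\gamma/2])_i$. Define the set of heavy buckets and the capacity placed outside it by

$$
H=\{i:q_i>\gamma/4\},\qquad Z(z)=\frac1D\sum_{i\notin H}|z_i| .
$$

For $i\notin H$, we have $q_i(1-z_i)_++\frac\gamma2|z_i|\ge q_i+\frac\gamma4|z_i|$, and the left side equals $q_i$ at $z_i=0$. Hence

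$$
\Psi(z)-\Psi(z_*)\ge\frac\gamma4Z(z). \tag{13}
$$

The next two lemmas say that the overflow vanishes at the optimum and controls the tail everywhere else.

**Lemma 5.** $\Phi(w_*,z_*)=0$.

**Lemma 6.** *There is a set $S$ with $|S|\le16k/\gamma$ such that $\|w_{\bar S}\|_1\le4\Phi(w,z)+4Z(z)$ for all $w$ and $z$.*

For this $S$ we have $\eta\sqrt{|S|}\le1/4$. Let $\widehat w=\operatorname{dec}(u)$, and let $w$ satisfy $R^\top w=u$. Since $\|\widehat w\|_1\le\|w\|_1$, Lemmas 2 and 6 give

$$
\ell(\widehat w,y)-\ell(w,y)\le\|\widehat w-w\|_1\le4\|w_{\bar S}\|_1\le16\,\Phi(w,z)+16\,Z(z).
$$

Thus the minimum in (10) is at least $\ell(\widehat w,y)-16Z(z)$. Taking expectations and using (13),

$$
\mathbb E_PL^+((u,z),y)\ge F(\widehat w)-16Z(z)+\frac{64}\gamma\Psi(z)\ge F(\widehat w)+\frac{64}\gamma\Psi(z_*).
$$

By Lemma 5, the risk of $L^+$ at $(R^\top w_*,z_*)$ is at most $F(w_*)+\frac{64}\gamma\Psi(z_*)$. This value is therefore the minimum risk, and subtracting it proves the theorem. ∎

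### 5.6 Proof of Lemma 5

Since $|T_*|\le k/\gamma$, Property 2 applies to every subset of $T_*$. By the fractional form of Hall's theorem, there are numbers $\pi_{ij}\ge0$, for $j\in T_*$ and $i\in N(j)$, with

$$
\sum_{i\in N(j)}\pi_{ij}=\tfrac34D\quad(j\in T_*),\qquad\sum_j\pi_{ij}\le1\quad(i\in[M]).
$$

Set the other $\pi_{ij}$ to zero, and let $t$ be the indicator vector of $T_*$. Then $(t,\pi)$ is feasible in (9) for $w_*$.

If $i\in N(j)$ for some $j\in T_*$, then $q_i\ge p_j>\gamma$, so $z_*$ gives bucket $i$ capacity one. All other buckets have zero load and nonnegative capacity. No bucket overflows. ∎

### 5.7 Proof of Lemma 6

Let $S=\{j:|N(j)\cap H|>D/2\}$. We bound $|S|$ by an expansion argument familiar from group testing (see, e.g., Indyk et al., 2010). If $T\subseteq S$ and $|T|\le17k/\gamma$, then

$$
\frac{4kD}\gamma\ge|H|\ge|N(T)|-|N(T)\setminus H|\ge\frac34D|T|-\frac12D|T|,
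$$

so $|T|\le16k/\gamma$. If $|S|>16k/\gamma$, a subset of size $\lfloor16k/\gamma\rfloor+1\le17k/\gamma$ would contradict this.

Now let $(t,\pi)$ be optimal in (9). A label $j\notin S$ sends at most $Dt_j/2$ to buckets in $H$, so it sends at least $Dt_j/4$ to buckets outside $H$. Therefore

$$
\frac D4\|w_{\bar S}\|_1\le\sum_{i\notin H}\sum_j\pi_{ij}\le\sum_{i\notin H}\Big[\Big(\sum_j\pi_{ij}-z_i\Big)_++|z_i|\Big]\le D\,\Phi(w,z)+D\,Z(z).
$$

Dividing by $D/4$ completes the proof. ∎

## 6 Conclusion and Future Work

We have shown that $O(k\log(d/k))$ outputs suffice for Bayes-consistent multi-label learning with a convex loss, even when the labels are sparse only on average. The $\ell_1$ penalty turns the additive error of a random projection into a multiplicative one, and it does so for every convex Lipschitz loss.

Two questions remain. First, our savings are in the number of learned functions. Evaluating the surrogate still requires a convex program with at least $d$ variables, and we do not know whether time polynomial in $k$ and $\log d$ suffices. Second, for small thresholds there is a gap of $O(\log(1/\gamma))$ between Theorems 3 and 5. We have also made no attempt to optimize constants or to test the method empirically.

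## Appendix A. Proof of the Bound (7)

Let $s=\lceil16/\eta^2\rceil$. If $s>d$, then $R=I$ meets (7). Otherwise we use the restricted isometry property of Gaussian matrices (Foucart and Rauhut, 2013, Theorem 9.2). For an absolute constant $C$, if $m\ge C(s\log(ed/s)+\log(2/\delta))$, then with probability at least $1-\delta$ the matrix $A=R^\top/\sqrt m$ satisfies

$$
\tfrac12\|w\|_2\le\|Aw\|_2\le\tfrac32\|w\|_2\qquad\text{for all $s$-sparse }w.
$$

Let $Av=0$. Split the coordinates of $v$ into blocks $T_0,T_1,\dots$ of size $s$, in order of decreasing magnitude, with the last block possibly smaller. Then $\|v_{T_i}\|_2\le\|v_{T_{i-1}}\|_1/\sqrt s$, so $\sum_{i\ge1}\|v_{T_i}\|_2\le\|v\|_1/\sqrt s$.

Since $Av_{T_0}=-\sum_{i\ge1}Av_{T_i}$, we get $\|v_{T_0}\|_2\le3\|v\|_1/\sqrt s$. Hence $\|v\|_2\le4\|v\|_1/\sqrt s\le\eta\|v\|_1$. Finally, $R$ has rank $m$ almost surely when $m\le d$. ∎

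## Appendix B. Proofs of Lemma 4 and the Corollaries

**Part (i).** Convexity, nonnegativity and the Lipschitz bounds are immediate from (5). The risk of $\ell$ is $\sum_j\chi_j(w_j)$, where $\chi_j(t)=p_j(1-t)_++\gamma|t|$. A wrong decision on label $j$ adds $|p_j-\gamma|$ to the regret of $c_\gamma$.

If $p_j>\gamma$, then $\chi_j$ decreases on $(-\infty,1]$ to its minimum $\gamma$. A wrong decision means $w_j<1/2$, so

$$
\chi_j(w_j)-\gamma\ge\chi_j(1/2)-\gamma=(p_j-\gamma)/2 .
$$

If $p_j\le\gamma$, then $\chi_j$ has minimum $p_j$ at zero and is nondecreasing on $[0,\infty)$. A wrong decision means $w_j\ge1/2$, so $\chi_j(w_j)-p_j\ge(\gamma-p_j)/2$. Summing over $j$ proves the claim.

**Part (ii).** Define the convex function $\Omega(w)=\max_{a\in Q}\{\langle a,w\rangle-\frac12\|a\|_2^2\}$. The unique maximizer is $\Pi(w)$, which is also the gradient of $\Omega$. We have

$$
f_{\rm sq}(w,y)=\Omega(w)-\langle w,y\rangle+\tfrac12\|y\|_2^2 ,
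$$

which is convex in $w$, and nonnegative because $y\in Q$.

Let $w_*=\operatorname{soft}_\gamma(p)$. Then $w_*\in Q$, so $\Omega(w_*)=\frac12\|w_*\|_2^2$. Also $p-w_*\in\gamma\,\partial\|w_*\|_1$. With $F=\mathbb E_P\,\ell(\cdot,y)$ and $a=\Pi(w)$, it follows that

$$
F(w)-F(w_*)\ge\Omega(w)-\Omega(w_*)-\langle w_*,w-w_*\rangle=\langle a-w_*,w-a\rangle+\tfrac12\|a-w_*\|_2^2 .
$$

The inner product is nonnegative because $a$ is the projection of $w$ onto $Q$ and $w_*\in Q$. This proves both the optimality of $w_*$ and the regret bound. ∎

**The corollaries.** By Lemma 4, $f_{\rm hinge}$ is $\sqrt k$-Lipschitz for $y\in\mathcal Y_k$, and $f_{\rm sq}$ is $2\rho$-Lipschitz when $Q$ is the ball of radius $\rho$. Combine the regret bounds of Lemma 4 with Theorem 1 or Theorem 3 at $P=P_x$, and average over $x$. ∎

## Appendix C. Proof of Theorem 2

The loss $\ell(\cdot,y)$ is $(G+\gamma\sqrt d)$-Lipschitz in the Euclidean norm. If $R^\top w=u$, then $w'=w+\frac mdR(u'-u)$ satisfies $R^\top w'=u'$ and $\|w'-w\|_2=\sqrt{m/d}\,\|u'-u\|_2$. Hence $L(\cdot,y)$ is Lipschitz with constant $\sqrt{m/d}\,(G+\gamma\sqrt d)\le\Lambda$. Every stochastic subgradient with respect to $U$ therefore has Frobenius norm at most $\Lambda$.

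Let $U_1=0,U_2,\dots,U_n$ be the iterates and $\alpha$ the step size. The standard analysis of online gradient descent (Zinkevich, 2003) gives, for every $U$,

$$
\frac1n\sum_{t=1}^n\big[L(U_t\phi(x_t),y_t)-L(U\phi(x_t),y_t)\big]\le\frac{\|U\|_F^2}{2\alpha n}+\frac{\alpha\Lambda^2}2=\frac{\Lambda(1+\|U\|_F^2)}{2\sqrt n}.
$$

Since $U_t$ is independent of $(x_t,y_t)$ and $L$ is convex, the right side also bounds $\mathbb E\operatorname{Reg}_L(\bar h)-\operatorname{Reg}_L(U\phi)$. Take $U=R^\top W$ and apply both inequalities in (8). ∎

## Appendix D. Proof of Theorem 4

Let $d'=\min(d,2m)$, so that $d'>m$. Let $A\in\mathbb R^{m\times d'}$ have columns $\kappa(e_j)-\kappa(0)$, and let $E$ be the orthogonal projector onto $\ker A$. Its trace is at least $d'-m$, so some $j$ has $E_{jj}\ge1-m/d'>0$.

Put $v=Ee_j/E_{jj}$. Then $Av=0$, $v_j=1$ and $\|v\|_2^2=1/E_{jj}$. Let $t=1/(2\|v\|_1)$, let $v_+$ and $v_-$ be the positive and negative parts of $v$, and define

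$$
p^\pm=\frac{1-t}2\,e_j+t\,v_\pm .
$$

These vectors are nonnegative and their coordinates sum to at most one. They are therefore the means of two distributions $P^\pm$ on $\{0,e_1,\dots,e_{d'}\}\subseteq\mathcal Y_k$.

Since $p^+-p^-=tv\in\ker A$, the two distributions have the same mean codeword and receive the same prediction. But $p^\pm_j=(1\pm t)/2$, so that prediction has Hamming regret at least $t$ under one of them. If $m\le d/2$, then $d'=2m$ and $\|v\|_1\le\sqrt{2m}\,\|v\|_2\le2\sqrt m$, which gives $t\ge1/(4\sqrt m)$. ∎

## Appendix E. Proof of Theorem 5

Let $r=\lfloor k/(2\gamma)\rfloor$ in part (a), and $r=\lfloor\rho^2/(4\gamma^2)\rfloor$ in part (b). In both cases $r\ge1$. We may assume $d>4r$, since otherwise the claimed bound is not positive.

There is a family $\mathcal T$ of at least $(d/(4r))^{r/2}$ subsets of $[d]$, each of size $r$, with pairwise intersections smaller than $r/2$ (Foucart and Rauhut, 2013, Lemma 10.12). Their pairwise symmetric differences have more than $r$ elements. We attach a distribution $P_T$ to each $T\in\mathcal T$.

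- **Part (a).** The vector $2\gamma\mathbf 1_T$ lies in $\{p\in[0,1]^d:\|p\|_1\le k\}$, which is the convex hull of $\mathcal Y_k$. Let $P_T$ have this mean. Then $\operatorname{reg}_{c_\gamma}(a;P_T)=\gamma\|a-\mathbf 1_T\|_1$. For two different sets these regrets sum to more than $\gamma r\ge k/4$, so they cannot both be at most $k/8$.
- **Part (b).** Let $P_T$ be the point mass at $2\gamma\mathbf 1_T$, whose target is $\gamma\mathbf 1_T$. Two different targets have squared distance more than $\gamma^2r\ge\rho^2/8$, so no vector is within squared distance $\rho^2/32$ of both.

In either case, the sets $\{u:\operatorname{reg}_L(u;P_T)\le B/K\}$ are pairwise disjoint.

We finish with a volume argument in the style of Danzer and Grünbaum (1962). Let $\mathcal C$ be the convex hull of the minimizers $u_{P_T}$, and put

$$
\mathcal C_T=\Big(1-\frac1K\Big)u_{P_T}+\frac1K\,\mathcal C\ \subseteq\ \mathcal C .
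$$

By convexity, $\operatorname{reg}_L(\cdot\,;P_T)$ is at most $B$ on $\mathcal C$, and hence at most $B/K$ on $\mathcal C_T$. The sets $\mathcal C_T$ are therefore disjoint. Comparing volumes in the affine hull of $\mathcal C$ gives $|\mathcal T|\le K^m$, and so

$$
m\log K\ge\frac r2\log\frac d{4r}.
$$

Both bounds follow from $\theta/2\le\lfloor\theta\rfloor\le\theta$ for $\theta\ge1$. ∎

**The values in the table.** Our surrogates are nonnegative, so their regret is at most their risk. Let $w'$ be the minimizer given by Lemma 4 for a distribution $P'$ with mean $p'$.

- For Corollary 1, take $u_{P'}=R^\top w'$. Its risk under any $P$ is at most $\mathbb E_P\|y\|_1+\gamma\|w'\|_1\le2k$.
- For Corollary 2, take $u_{P'}=R^\top w'$ again. Its risk is at most $2\rho^2+\gamma\|w'\|_1\le3\rho^2$, since $\gamma(|p'_j|-\gamma)_+\le|p'_j|^2$.
- For Corollary 3, take $u_{P'}=(R^\top w',z')$, where $z'$ is the vector $z_*$ of Section 5.5 for $P'$. It has at most $2kD/\gamma$ entries equal to one, so $\mathbb E_P\psi(z',y)\le2k$. By Lemma 5, the risk is at most $2k+128k/\gamma\le129k/\gamma$.

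The stated values of $K$ follow from the regret factors of the three corollaries, which are $4$, $4$ and $2$.
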